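\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title[Kolmogorov's uniform limit theorem for trajectories]
{Kolmogorov's second uniform limit theorem for trajectories with random arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent random vectors with arbitrary distributions, each nonzero with probability at most $p$, are added to a sum at i.i.d.\ random times independent of them. Consider the probability that the whole trajectory stays in a convex polyhedron whose $m$ faces have fixed normals and otherwise move arbitrarily. We show that passing to the accompanying compound Poisson process changes this probability by at most $c\,m^{5/2}p$, where $c$ is an absolute constant. The order $p$ is optimal. If the summands also have centered parts bounded by $\tau$, we bound the corresponding L\'evy--Prokhorov distance by $c_m(p+\tau(\log^2\tau+1))$, which is optimal up to one logarithm in the second term. For summands taken in a deterministic order no such theorem holds.
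\end{abstract}

\maketitle

\section{Introduction}
Consider independent random vectors
\[
\xi_1,\dots,\xi_n\in\R^d
\]
with possibly different distributions. Kolmogorov's second uniform limit theorem~\cite{K56} says that their sum is nearly infinitely divisible as soon as each of them is nearly constant with high probability. To state it, put
\[
Q(\xi;\tau):=\sup_{x\in\R^d}\P[|\xi-x|\le\tau],\qquad p:=\max_i\big(1-Q(\xi_i;\tau)\big),
\]
and write $\mathfrak D_d$ for the class of infinitely divisible random vectors in $\R^d$. Throughout, $c$ denotes positive absolute constants, and $c_m,\varepsilon_m$ denote positive constants depending only on $m$. Their values may change from line to line.

For $d=1$ and the L\'evy metric $L$, the final form of the theorem is due to Zaitsev and Arak~\cite{ZA}:
\begin{equation}\label{ZA}
\inf_{\eta\in\mathfrak D_1}L(\xi_1+\dots+\xi_n,\eta)\le c\cdot\big(p+\tau(|\log\tau|+1)\big).
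\end{equation}
Neither term can be improved, see~\cite{AZ}. No moments are assumed, and the bound does not involve $n$. The approximation is given by the \emph{accompanying law}, in which every summand, after centering, is replaced by the sum of a standard Poisson number of its copies.

Zaitsev~\cite{Z89} extended~\eqref{ZA} to $\R^d$. G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} gave the result a coordinate-free form. They compare distributions on the class $\mathcal P_m$ of intersections of $m$ closed half-spaces, and their constants depend on $m$ but not on $d$. For $\tau=0$, that is, if $\P[\xi_i\ne0]\le p$ for all $i$, the accompanying vector $\eta$ satisfies
\begin{equation}\label{GZ}
\sup_{P\in\mathcal P_m}\big|\P[\xi_1+\dots+\xi_n\in P]-\P[\eta\in P]\big|\le c_m\,p.
\end{equation}
See~\cite{Z83} for $d=1$ and~\cite{GZ17,GZ18} for the general case.

These results describe the final value of a sum. Questions about maxima, first passage times or convex hulls concern its whole trajectory. Our goal is a uniform limit theorem which applies to them.

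\section{Trajectories}
Give each summand an arrival time. Thus let $(T_i,\xi_i)$, $i=1,\dots,n$, be independent random elements of $[0,\infty)\times\R^d$, and put
\[
S(s):=\sum_{i=1}^n\xi_i\1\{T_i\le s\},\qquad
\eta(s):=\sum_{i=1}^n\sum_{k=1}^{N_i}\xi_i^{(k)}\1\{T_i^{(k)}\le s\}.
\]
Here $(T_i^{(k)},\xi_i^{(k)})$ are copies of $(T_i,\xi_i)$, the $N_i$ are standard Poisson variables, and all of them are independent. We call $\eta$ the \emph{accompanying process}. It has independent compound Poisson increments. If the $T_i$ are uniform on $[0,1]$ and independent of the $\xi_i$, it is a L\'evy process on $[0,1]$.

\begin{definition}
Let $t_1,\dots,t_m\in\R^d$ be unit vectors, let $b_j:[0,\infty)\to(-\infty,\infty]$ be \emph{arbitrary} functions, and let
\[
P(s):=\{x\in\R^d:\langle x,t_j\rangle\le b_j(s),\ j=1,\dots,m\}.
\]
The set $C$ of paths $z$ such that $z(s)\in P(s)$ for all $s\ge0$ is called a \emph{corridor}. The class of such corridors is denoted by $\mathcal C_m$, and
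\[
\rho_m(S,\eta):=\sup_{C\in\mathcal C_m}\big|\P[S\in C]-\P[\eta\in C]\big|.
\]
\end{definition}

\begin{definition}
Let $C_\lambda$ be obtained from $C$ by replacing each $b_j$ with $b_j+\lambda$, and $C^\lambda$ by replacing each $P(s)$ with its closed Euclidean $\lambda$-neighborhood. Put
\begin{align*}
\pi_{\lambda,m}(S,\eta)&:=\sup_{C\in\mathcal C_m}\max\big\{\P[S\in C]-\P[\eta\in C^\lambda],\ \P[\eta\in C]-\P[S\in C^\lambda]\big\},\\
\pi_m(S,\eta)&:=\inf\{\lambda>0:\pi_{\lambda,m}(S,\eta)\le\lambda\}.
\end{align*}
Define $L_{\lambda,m}$ and $L_m$ in the same way with $C_\lambda$ in place of $C^\lambda$.
\end{definition}

Clearly $L_{\lambda,m}\le\pi_{\lambda,m}$ and $L_m\le\pi_m$. Corridors which restrict the path at just one time lead back to the distances of~\cite{GZZ}.

\begin{remark}\label{count}
For any function $b$ there is a countable set $\mathcal T$ such that $b$ has the same infimum over $[s,s')$ and over $[s,s')\cap\mathcal T$, for all $s<s'$. Indeed, take minimizing sequences in all rational open intervals, and add the countably many $s$ for which $b(s)<\inf_{(s,s')}b$ with some $s'>s$. Apply this to the $b_j$ and to the functions $-\operatorname{dist}(x,P(\cdot))$, $x\in\mathbb Q^d$. Since $S$ and $\eta$ are right-continuous step functions, the events above are determined by countably many times. Hence they are measurable. By monotone convergence, it suffices to prove bounds which are uniform over finite sets of times.
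\end{remark}

Let us recall what is known. With $p_i:=\P[\xi_i\ne0]$, Le Cam's inequality~\cite{LC} bounds the total variation distance between $S$ and $\eta$ by $\sum p_i^2$. This sum grows with $n$. It can be replaced by $\max p_i$ when all pairs $(T_i,\xi_i)$ have the same conditional law given $\xi_i\ne0$ (cf.~\cite{Mi}), but not in general. The bounds of Nagaev~\cite{Na} and Sakhanenko~\cite{Sa} for Brownian approximation in boundary problems require third moments and Lipschitz boundaries. Gaussian approximations on high-dimensional rectangles, such as the recent one in~\cite{CCKK}, also restrict the tails of the summands.

One may also apply~\eqref{GZ} to the vector $(S(s_1),\dots,S(s_k))$. The constant is then $c_{mk}$, and its growth in $k$ is unavoidable. In fact, for a deterministic order of summation, no process with independent infinitely divisible increments need be close to $S$.

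\begin{proposition}\label{neg}
Let $0<p\le1/2$, $T_k=k$ and $\xi_k=3^k\alpha_k$, where $\P[\alpha_k=1]=1-\P[\alpha_k=0]=p$. If $n$ is large enough, then $\rho_2(S,X)>1/3$ for every process $X(s)=\sum_{k\le\min(s,n)}\eta_k$ with independent $\eta_k\in\mathfrak D_1$.
\end{proposition}

\section{Main results}
In Proposition~\ref{neg} the boundary can be adapted to the summand which comes next. Our main result shows that if this is ruled out, then~\eqref{GZ} holds for the entire trajectory with no loss in the order of approximation.

\begin{theorem}\label{th1}
Suppose that for some $p>0$ and some probability measure $\nu$ on $[0,\infty)$,
\begin{equation}\label{dom}
\P[\xi_i\ne0,\ T_i\in A]\le p\,\nu(A)\quad\text{for all $i$ and all Borel sets $A$}.
\end{equation}
Then for all $m$,
\[
\rho_m(S,\eta)\le c\,m^{5/2}\,p.
\]
\end{theorem}

Condition~\eqref{dom} holds if $\P[\xi_i\ne0]\le p$ and the $T_i$ are identically distributed and independent of the $\xi_i$. In general it allows the size of a jump to depend on its time in any way. The bound does not depend on $n$, on $d$, or on the number of times at which the path is restricted.

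Taking $T_i=0$ we recover~\eqref{GZ}, so the order $p$ is optimal. This is seen already for Bernoulli summands: as $n\to\infty$, the Kolmogorov distance between the final values tends to that between centered normal laws with variances $1-p$ and $1$. We do not claim that the power of $m$ is optimal.

Here are two special cases. The first compares ruin probabilities in the individual and the collective models of risk theory, for any claim distributions, any premium income and any horizon.

\begin{corollary}
Let $d=1$ and assume~\eqref{dom}. For every function $b$ and every $s_0\le\infty$,
\[
\big|\P[S(s)>b(s)\text{ for some }s<s_0]-\P[\eta(s)>b(s)\text{ for some }s<s_0]\big|\le c\,p.
\]
\end{corollary}

The second follows by taking uniform arrival times and constant $b_j$.

\begin{corollary}
Let $\P[\xi_i\ne0]\le p$ for all $i$, and let $S_0=0,S_1,\dots,S_n$ be the partial sums of the $\xi_i$ taken in an independent uniformly random order. Let $\eta$ be the compound Poisson process whose L\'evy measure is the sum of the laws of the $\xi_i$ on $\R^d\setminus\{0\}$. Then
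\[
\sup_{P\in\mathcal P_m}\big|\P[\operatorname{conv}\{S_0,\dots,S_n\}\subset P]-\P[\operatorname{conv}\eta([0,1])\subset P]\big|\le c\,m^{5/2}p.
\]
In particular, for $d=1$ the Kolmogorov distance between $\max_kS_k$ and $\sup_{s\le1}\eta(s)$ is at most $c\,p$.
\end{corollary}

Now let $\tau>0$. Suppose that
\begin{equation}\label{mix}
\xi_i=(1-\alpha_i)X_i+\alpha_iY_i,\qquad \P[\alpha_i=1]\le p,\quad \E X_i=0,\quad |X_i|\le\tau,
\end{equation}
where $\alpha_i\in\{0,1\}$, $X_i$, $Y_i$ are all independent and the $Y_i$ are arbitrary. Any vectors with $Q(\xi_i;\tau/2)\ge1-p$ take this form after subtracting suitable constants.

\begin{theorem}\label{th2}
Assume~\eqref{mix}, and let $T_1,\dots,T_n$ be i.i.d.\ and independent of the summands. Then for all $m$ and all $\lambda>0$,
\begin{align*}
\pi_{\lambda,m}(S,\eta)&\le c_m\cdot\big(p+\exp(-\varepsilon_m\sqrt{\lambda/\tau}\,)\big),\\
\pi_m(S,\eta)&\le c_m\cdot\big(p+\tau(\log^2\tau+1)\big).
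\end{align*}
\end{theorem}

These constants are also free of $d$. The second bound has one more logarithm than the optimal bound~\eqref{ZA} for a single time. We do not know whether it is necessary.

Both theorems rest on an inequality for compound Poisson processes. Fix a finite set $\mathcal T\subset[0,1]$. We identify a point $(s,y)\in(0,1]\times\R^m$ with the one-jump path $(y\1\{s\le s'\})_{s'\in\mathcal T}$. In this way a measure on $(0,1]\times\R^m$ is also a measure on the space $(\R^m)^{\mathcal T}$. Products and exponentials of measures on this space refer to convolution, and $E$ is the unit mass at zero. Inequalities between vectors are coordinatewise, and $|A|$ is the Lebesgue measure of $A\subset[0,1]$.

\begin{proposition}\label{core}
Let $\mu_1,\dots,\mu_n$ be measures on $(0,1]\times\R^m$ with total masses $p_1,\dots,p_n$ such that
\begin{equation}\label{leb}
\mu_i(A\times\R^m)\le p\,|A|\quad\text{for all $i$ and all Borel sets $A$}.
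\end{equation}
Put $D_i:=\mu_i-p_iE$. Then for every set $C=\{z:z(s)\le b(s),\ s\in\mathcal T\}$,
\[
\sum_{i=1}^n\big|\big(D_i^2e^{D_1+\dots+D_n}\big)(C)\big|\le c\,m^{5/2}p.
\]
\end{proposition}

The $i$-th term measures the joint effect of two extra jumps drawn from $\mu_i$. We separate these jumps by a dyadic time. The past and the future of this time interact only through a vector in $\R^m$, so a chaining argument bounds the contribution of each dyadic scale by $c_mp$. The contributions turn out to be summable because the increments of a bounded martingale have bounded total variance. Characteristic functions, on which the proofs of~\eqref{GZ} cited above rely, are not used. The details are in Section~\ref{last}.

\section{Remarks on Poisson processes and Gaussian approximation}
Let $\Pi$ be a Poisson point process with finite intensity measure $\mu$, and write $\Delta_xg(\Pi):=g(\Pi+\delta_x)-g(\Pi)$. Mecke's formula~\cite[Theorem~4.1]{LP} gives, for bounded measurable $h$,
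\begin{equation}\label{mecke}
\E\int h(x,\Pi)\,(\Pi-\mu)(dx)=\int\E\big[h(x,\Pi+\delta_x)-h(x,\Pi)\big]\,\mu(dx).
\end{equation}
Taking $h(x,\Pi)=g(\Pi)\,\E\Delta_xg$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{bessel}
\int(\E\Delta_xg)^2\,\mu(dx)\le\Var g(\Pi).
\end{equation}
If $|h|\le r$ and $\int h^2d\mu\le r^2$, then $\E\exp(\pm r^{-1}\int h\,d(\Pi-\mu))\le e$. Hence for any $N$ such functions,
\begin{equation}\label{max}
\Big\|\max_{l\le N}\Big|\int h_l\,d(\Pi-\mu)\Big|\,\Big\|_2\le c\,r\,(1+\log N).
\end{equation}

The next two lemmas are needed only for Theorem~\ref{th2}. The first is a theorem of Zaitsev~\cite{Z86} combined with the Strassen--Dudley theorem; see~\cite[Section~3, (3.2)--(3.3)]{Z02}. It imposes no condition on the covariance.

\begin{lemma}\label{zai}
Let $H\in\R^m$ be a sum of independent centered vectors of length at most $\sqrt m$, or a centered compound Poisson vector with jumps of length at most $\sqrt m$. For each $x\ge1$ there is a coupling of $H$ with a standard normal vector $g$ such that
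\[
\P\big[|H-(\cov H)^{1/2}g|>c_mx\big]\le c_me^{-x}.
\]
\end{lemma}

\begin{lemma}\label{root}
Let $M$ be a sum of independent random positive semidefinite $m\times m$ matrices of norm at most $m$, or a compound Poisson sum of such matrices. Then for $x\ge1$,
\[
\P\big[\|M^{1/2}-(\E M)^{1/2}\|>c_m\sqrt x\,\big]\le c_me^{-x}.
\]
\end{lemma}

\begin{proof}
Let $u$ be a unit eigenvector of $\E M$ with eigenvalue $a$. The terms $M_i$ of the sum satisfy $|M_iu|\le m$ and $\E\sum|M_iu|^2\le ma$. By Bernstein's inequality, $\delta:=|(M-a)u|\le c_m(\sqrt{ax}+x)$ with probability at least $1-c_me^{-x}$. For $y\ge0$ we have $(\sqrt y-\sqrt a)^2\le\min\{(y-a)^2/a,|y-a|\}$. The spectral theorem then gives
\[
|(M^{1/2}-\sqrt a)u|^2\le\min\{\delta^2/a,\ \delta\}\le c_mx.
\]
Apply this to an orthonormal basis of eigenvectors.
\end{proof}

\section{Proofs of Theorems~\ref{th1}, \ref{th2} and Proposition~\ref{neg}}

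\begin{proof}[Proof of Theorem~\ref{th1}]
We may assume $p\le1/3$. Fix a corridor which restricts the path at finitely many times, see Remark~\ref{count}. By~\eqref{dom}, the law of $(T_i,\xi_i)$ on $\{\xi_i\ne0\}$ has the form $\nu(ds)k_i(s,dy)$ with $k_i(s,\R^d)\le p$. Let $q$ be the quantile function of $\nu$. Replacing this measure by $ds\,k_i(q(s),dy)$ on $(0,1)\times\R^d$ amounts to the time change $s\mapsto\nu([0,s])$ in both processes. Next, as in~\cite{GZZ}, apply the map $y\mapsto(\langle y,t_j\rangle)_{j\le m}$ to the jumps. We arrive at measures $\mu_i$ and a set $C$ as in Proposition~\ref{core}. The laws to be compared on $C$ are $\prod(E+D_i)$ and $\prod e^{D_i}$.

For $0\le\theta\le1$ put $\gamma:=(1+\theta)/2$ and
\[
L_i(\theta):=E+D_i+\gamma\big(e^{\theta D_i}-E-\theta D_i\big)=\gamma F_i^2+(1-\gamma)K_i,
\]
where
\[
F_i:=e^{\theta D_i/2},\qquad K_i:=E+(2+\theta)D_i
\]
are probability measures. We have $L_i(0)=E+D_i$ and $L_i(1)=e^{D_i}$. Differentiation gives
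\[
L_i'(\theta)=D_i^2F_iR_i,\qquad R_i:=\int_0^\theta\Big(\frac{\theta-r}2+\gamma\Big)e^{(r-\theta/2)D_i}\,dr.
\]
For $|h|\le\theta/2$, the variation measure of $e^{hD_i}=e^{-hp_i}\sum_kh^k\mu_i^k/k!$ is at most $e^{\theta p_i}F_i\le2F_i$. So $R_i$ has a density $r_i$ with respect to $F_i$, and $|r_i|\le3\theta$.

Expanding the factors $L_l(\theta)$ with $l\ne i$, we obtain
\[
\frac d{d\theta}\Big(\prod_iL_i(\theta)\Big)(C)=\frac1\gamma\sum_{J\subset\{1,\dots,n\}}\gamma^{\#J}(1-\gamma)^{n-\#J}\,\Psi_J,
\]
where
\[
\Psi_J:=\E\sum_{i\in J}r_i(V_i)\Big(D_i^2\prod_{l\in J}F_l\Big)(C-V_1-\dots-V_n).
\]
Here the $V_l$ are independent, with law $F_l$ for $l\in J$ and law $K_l$ otherwise. A translate of $C$ is a set of the same form. Apply Proposition~\ref{core} to the measures $\theta\mu_l/2$, $l\in J$, which satisfy~\eqref{leb} with $\theta p/2$ in place of $p$. For $\theta>0$ this gives
\[
|\Psi_J|\le3\theta\cdot(2/\theta)^2\cdot c\,m^{5/2}\,\theta p/2=6c\,m^{5/2}p.
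\]
Since $\gamma\ge1/2$, integration in $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We first bound $L_{\lambda,m}$. By the same time change and linear map, followed by scaling, we may assume the following. The $T_i$ are uniform on $(0,1]$, the summands lie in $\R^m$, the coordinates of the $X_i$ are bounded by $\tau=1$, and the corridor is $\{z\le b\text{ on }\mathcal T\}$ with $\mathcal T$ finite. We may also assume that the $X_i$ take finitely many values. To see this, replace them by their conditional expectations on finer and finer finite partitions and pass to the limit, at the cost of doubling $\lambda$. Only countably many conditional laws will then have to be coupled.

Write $S=S'+S''$, where $S'$ collects the terms $(1-\alpha_i)X_i$ and $S''$ the terms $\alpha_iY_i$. Correspondingly $\eta=\eta'+\eta''$, with independent $\eta'$ and $\eta''$. Put
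\[
\Sigma:=\sum_i\P[\alpha_i=0]\cov X_i,\qquad\sigma_j^2:=\Sigma_{jj}.
\]

\emph{Step 1.} Let $R\ge1$. We construct a Brownian motion $\Gamma$ with covariance $\Sigma$, independent of $S''$, such that with probability at least $1-c_me^{-R}$,
\begin{equation}\label{kmt}
|S_j'(s)-\Gamma_j(s)|\le e_j(s):=K\big(R+\log(1+\sigma_j^2s)\big)^2\quad\text{for all $j$ and $s\le1$},
\end{equation}
where $K$ depends only on $m$. We follow the dyadic scheme of Koml\'os, Major and Tusn\'ady~\cite{KMT}.

Let $l_j$ be the least integer $l\ge0$ with $\sigma_j^2\le2^l$. To the dyadic interval $I=((N-1)2^{-k},N2^{-k}]$ of level $k$ assign the number
\[
R_I:=R+2\log N+\min_j|k-l_j|.
\]
Then $\sum_Ie^{-R_I}\le c\,me^{-R}$. Let $H_I$ be the increment of $S'$ over the left half of $I$ minus its increment over the right half. Let $M_I:=\sum xx^{\mathsf T}$, where $x$ runs over the jumps of $S'$ in $I$. Note that $\E M_I=|I|\Sigma$.

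Condition on $S''$ and the $\alpha_i$. Then $S'(1)$ has covariance $M_*:=\sum(1-\alpha_i)\cov X_i$, and $\E M_*=\Sigma$. Use Lemma~\ref{zai} with $x=R$ to couple $S'(1)$ with a standard normal vector $g_*$. Now reveal the sizes of the jumps of $S'$, and then reveal their times one binary digit at a time. Suppose we know which jumps lie in each interval of level $k$. Then the $H_I$ of this level are conditionally independent sums $\sum\pm x$ with independent symmetric signs and covariances $M_I$. Use Lemma~\ref{zai} with $x=R_I$ to couple each $H_I$ with a standard normal vector $g_I$. In every case the normal vector is drawn from its conditional law given the sum, using fresh randomness.

Given everything revealed at earlier stages, the vectors drawn at each stage are independent and standard normal. Hence $g_*$ and all the $g_I$ are i.i.d.\ and independent of $S''$. Let $\varphi_I$ be the tent function of height $1/2$ on $I$. By L\'evy's construction,
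\[
\Gamma(s):=s\,\Sigma^{1/2}g_*+\sum_I\varphi_I(s)\,(|I|\Sigma)^{1/2}g_I
\]
is a Brownian motion with covariance $\Sigma$. Combine Lemmas~\ref{zai} and~\ref{root} with the bound $\P[|g|>c_m\sqrt x]\le e^{-x}$, $x\ge1$. With probability at least $1-c_me^{-R}$ we get
\[
|S'(1)-\Gamma(1)|\le c_mR,\qquad|H_I-(|I|\Sigma)^{1/2}g_I|\le c_mR_I\quad\text{for all }I.
\]

If $I$ has level $l_j$, the increment $U$ of $S_j'$ over $I$ satisfies $\E e^{\pm U}\le\exp(\sigma_j^2|I|)\le e$. Given all $\alpha_i$ and $T_i$, the process $S'$ is a martingale. By Doob's inequality, the oscillation of $S_j'$ on the closure of $I$ exceeds $2R_I$ with probability at most $c\,e^{-R_I}$. The same holds for $\Gamma_j$. We exclude these events too.

Let $s$ lie in the $N$-th interval of level $l_j$, so that $N\le2(1+\sigma_j^2s)$. The ancestor $I$ of this interval at level $l_j-k$ satisfies $\varphi_I(s)\le\min\{1,N2^{-k}\}$ and $R_I\le R+2\log N+k$. The linear interpolation of $S'$ on the grid of level $l_j$ equals $sS'(1)+\sum\varphi_I(s)H_I$, where the sum is over levels less than $l_j$. Therefore
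\[
|S_j'(s)-\Gamma_j(s)|\le c_m\sum_{k\ge0}\min\{1,N2^{-k}\}(R+2\log N+k)\le c_m(R+\log N)^2,
\]
which proves~\eqref{kmt}. The same construction works for the martingale $\eta'$, with $M_*=\Sigma$ and with $\Gamma$ independent of $\eta''$.

\emph{Step 2.} Take $R:=\sqrt{\lambda/(8K)}$. If $R<1$, the required bound is trivial. Otherwise put $h_j:=(2e_j-\lambda)_+$. This function vanishes while $1+\sigma_j^2s\le e^R$. In particular $h_j=0$ if $\sigma_j=0$, and otherwise
\[
\sigma_j^{-2}\int_0^1h_j'(s)^2\,ds\le\int_{e^R}^\infty\frac{16K^2(R+\log x)^2}{x^2}\,dx\le c_mR^2e^{-R}.
\]
By the Cameron--Martin theorem, the total variation distance between $\Gamma_j$ and $\Gamma_j+h_j$ is at most $c_me^{-R/3}$. Write $\mathbf e=(e_j)$ and $\mathbf h=(h_j)$. With all inequalities between paths understood on $\mathcal T$,
\begin{align*}
\P[S\le b]&\le\P[\Gamma+S''\le b+\mathbf e]+c_me^{-R}\\
&\le\P[\Gamma+\eta''\le b+\mathbf e]+c_m(p+e^{-R})\\
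&\le\P[\Gamma+\eta''\le b+\mathbf e-\mathbf h]+c_m(p+e^{-R/3})\\
&\le\P[\eta\le b+2\mathbf e-\mathbf h]+c_m(p+e^{-R/3}).
\end{align*}
The first and last lines use Step~1. The second is Theorem~\ref{th1}, applied conditionally on $\Gamma$. In the third, since $h_j\ge0$, the loss is at most
\[
\sum_j\big(\P[\Gamma_j+\eta_j''\le b_j+e_j]-\P[\Gamma_j+h_j+\eta_j''\le b_j+e_j]\big)\le c_me^{-R/3}.
\]
Now $2e_j-h_j\le\lambda$, and the roles of $S$ and $\eta$ can be exchanged. Undoing the scaling, we get
\begin{equation}\label{Lb}
L_{\lambda,m}(S,\eta)\le c_m\cdot\big(p+\exp(-\varepsilon_m\sqrt{\lambda/\tau}\,)\big).
\end{equation}

\emph{Step 3.} To pass to Euclidean neighborhoods we add redundant faces, as in~\cite[Proposition~3.1]{GZZ}. Here their normals must be the same at all times. For each nonempty $J\subset\{1,\dots,m\}$ choose a $1$-net, of size at most $3^m$, in the set of unit vectors of the cone generated by $t_j$, $j\in J$. The union $\mathcal V$ of these nets contains $t_1,\dots,t_m$ and has at most $6^m$ elements.

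We may assume that every $P(s)$ is nonempty. It is then also described by the inequalities
\[
\langle x,v\rangle\le b_v(s):=\sup_{y\in P(s)}\langle y,v\rangle,\qquad v\in\mathcal V.
\]
Suppose $x\notin P(s)$ and $\langle x,v\rangle\le b_v(s)+\lambda/2$ for all $v\in\mathcal V$. Let $y$ be the point of $P(s)$ nearest to $x$. Then $x-y$ lies in the cone generated by the normals $t_j$ active at $y$. Some $v$ from the net of this cone satisfies $\langle x-y,v\rangle\ge|x-y|/2$, and for this $v$ we have $b_v(s)=\langle y,v\rangle$. Hence $|x-y|\le\lambda$.

Thus $\pi_{\lambda,m}\le L_{\lambda/2,6^m}$, and~\eqref{Lb} gives the first inequality of the theorem. The second is trivial for $\tau\ge1$. For $\tau<1$ it follows by taking $\lambda$ to be a large multiple of $p+\tau(\log^2\tau+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{neg}]
Choose an integer $w$ with $(1-p)^w\le1/10$ and put $\varepsilon:=1/(100(w+3))$. There is $\delta>0$ such that every $\zeta\in\mathfrak D_1$ with $\P[|\zeta|>3]\le\delta$ satisfies $Q(\zeta;\varepsilon)>1-\varepsilon$. This follows by compactness, because a bounded infinitely divisible variable is constant.

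Suppose $\rho_2(S,X)\le1/3$. We always have $|S(k)|\le2\cdot3^k$ for all $k$, so $X$ satisfies the same inequalities with probability at least $2/3$. They imply $|\eta_k|\le3^{k+1}$ for all $k$. By independence, $\sum_k\P[|\eta_k|>3^{k+1}]\le1$. For large $n$ there is therefore an $l\ge1$ such that the terms with $l<k\le l+w+3\le n$ are all at most $\delta$.

With probability at least $2/3-1/100$, we have $|X(l)|\le2\cdot3^l$ and each of these $\eta_k$ is within $\varepsilon3^k$ of a constant. On this event, for suitable constants $x_k$,
\[
|X(k)-x_k|\le3^k/10,\qquad l+3\le k\le l+w+3.
\]
The same inequalities for $S$ leave at most one possible value for each of $\alpha_{l+4},\dots,\alpha_{l+w+3}$. So they hold with probability at most $1/10$. This contradicts $\rho_2(S,X)\le1/3$.
\end{proof}

\section{Proof of Proposition~\ref{core}}\label{last}
We begin with a maximal inequality. Let $\zeta$ be a Poisson process with finite intensity $\kappa$ on a space $\mathcal U$, and let $\omega:\mathcal U\to[-1,1]$ be measurable. Let $G$ and $G_u$, $u\in\mathcal U$, be probability measures on $(-\infty,\infty]^m$, depending measurably on $u$. For $z\in\R^m$ and $x\in\R$ put
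\begin{gather*}
\sigma_u:=G_u-G,\qquad O_z:=\{w:w\ge z\},\qquad g_j(u,x):=\sigma_u\{w:w_j\ge x\},\\
\Xi(z):=\int\omega(u)\,\sigma_u(O_z)\,(\zeta-\kappa)(du).
\end{gather*}
Assume that for all Borel sets $A$ and all $u,z$,
\begin{equation}\label{hyp}
\int\sigma_u(A)^2\,\kappa(du)\le G(A),\qquad|\sigma_u(O_z)|\le\sum_{j=1}^m|g_j(u,z_j)|.
\end{equation}
By a \emph{$(j,\delta)$-cell} we mean a level set of the function $x\mapsto\lfloor G\{w_j\ge x\}/\delta\rfloor$. These cells are intervals, and there are at most $1+1/\delta$ of them.

\begin{lemma}\label{chain}
Let $0<\rho\le1$, and let $\mathcal Z_1,\dots,\mathcal Z_m\subset\R$ be countable sets such that
\begin{equation}\label{small}
|g_j(u,x)|\le\rho\ \text{ for all }u,\qquad\int g_j(u,x)^2\,\kappa(du)\le\rho^2,
\end{equation}
whenever $x\in\mathcal Z_j$. Then
\[
\Big\|\sup_{z\in\mathcal Z_1\times\dots\times\mathcal Z_m}|\Xi(z)|\,\Big\|_2\le c\,m^2\rho\log(2/\rho).
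\]
For $\rho=1$, condition~\eqref{small} always holds.
\end{lemma}

\begin{proof}
The last assertion follows from~\eqref{hyp}. For the first we use chaining with adaptive truncation, in the manner of Ossiander~\cite{Os}. We may assume that the $\mathcal Z_j$ are finite. For $k\ge0$ put $\delta_k:=\rho^24^{-k}$ and $r_k:=m\rho2^{-k}$. Given $z$, let $z_{jk}^-$ and $z_{jk}^+$ be the least and the greatest points of $\mathcal Z_j$ in the $(j,\delta_k)$-cell of $z_j$. Define
\[
A_k:=\bigcap_j\{w_j\ge z_{jk}^+\},\qquad B_k:=\bigcup_j\{z_{jk}^-\le w_j<z_{jk}^+\}.
\]
The cells are nested, so the $A_k$ increase and the $B_k$ decrease. Moreover,
\[
A_k\subset O_z\subset A_k\cup B_k,\qquad G(B_k)\le m\delta_k\le\min\{r_k,r_k^2\}.
\]
As $z$ varies, the sequence $(A_l,B_l)_{l\le k}$ takes at most $N_k:=(1+1/\delta_k)^m$ values.

By~\eqref{small}, $G_u(B_0)\le m(\delta_0+2\rho)\le3r_0$. Let $\ell=\ell(u,z)$ be the first $k\ge1$ with $G_u(B_k)>3r_k$, and let $\ell=\infty$ if there is none. If $\ell\ge k$, then $|\sigma_u(A)|\le3r_{k-1}$ for every $A\subset B_{k-1}$. Hence
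\[
\sigma_u(O_z)=\sigma_u(A_0)+\sum_{k\ge1}\sigma_u(A_k\setminus A_{k-1})\1\{\ell\ge k\}+\sum_{k\ge1}\sigma_u(O_z\setminus A_k)\1\{\ell=k\},
\]
and both series converge uniformly. We bound the contribution of each term to $\|\sup|\Xi|\|_2$.

By~\eqref{hyp} and~\eqref{small}, the first term is at most $r_0$, both uniformly and in $L^2(\kappa)$. By~\eqref{max}, it contributes at most $c\,r_0(1+\log N_0)$.

The $k$-th term of the first series is at most $3r_{k-1}$ uniformly. By~\eqref{hyp}, it is at most $r_{k-1}$ in $L^2(\kappa)$. It ranges over at most $N_k$ functions of $u$, so it contributes at most $c\,r_k(1+\log N_k)$.

The $k$-th term of the second series changes $\Xi(z)$ by at most $3r_{k-1}(\zeta+\kappa)\{\ell=k\}$. On the set $\{\ell=k\}$ we have $\sigma_u(B_k)>2r_k$, so $\kappa\{\ell=k\}\le1/4$ by~\eqref{hyp}. There are at most $N_k$ such sets. Applying~\eqref{max} to their indicators, we again get at most $c\,r_k(1+\log N_k)$.

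Finally, $\sum_kr_k(1+\log N_k)\le c\,m^2\rho\log(2/\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
Let $\Pi$ be a Poisson process on $(0,1]\times\R^m$ with intensity $\mu:=\sum\mu_i$. Let $Z(s)$ be the sum of its jumps up to time $s$, and put $f:=\1\{Z\in C\}$. Then
\[
\big(D_i^2e^{D_1+\dots+D_n}\big)(C)=\iint\E\Delta_x\Delta_yf\;\mu_i(dx)\mu_i(dy).
\]
If all jumps are rounded down to the lattice $2^{-l}\mathbb Z^m$, then $f$ converges to its original value as $l\to\infty$ on every finite configuration. By bounded convergence we may thus assume that the jumps lie in such a lattice.

Let $\omega_i$ be the sign of the last integral. By~\eqref{leb}, the times of $x$ and $y$ are different almost everywhere. Two different times lie in the left and right halves $I^-,I^+$ of exactly one dyadic interval $I$. So the sum to be bounded equals $2\sum_I\Theta_I$, where
\[
\Theta_I:=\sum_i\omega_i\int_{I^-\times\R^m}\int_{I^+\times\R^m}\E\Delta_x\Delta_yf\;\mu_i(dy)\mu_i(dx).
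\]

\emph{Step 1: separating the past from the future.} Fix $I$ with midpoint $s$, and put $\beta:=p|I|/2$. Let $\chi$ be the indicator that all constraints at times up to and including $s$ hold. Put
\[
W_j:=\min_{s'\in\mathcal T,\ s'>s}\big(b_j(s')-Z_j(s')+Z_j(s)\big),\qquad\min\emptyset:=\infty.
\]
Then
\[
f=\chi\cdot\1\{W\ge Z(s)\},
\]
and $W$ is independent of the past, that is, of $\Pi$ on $(0,s]\times\R^m$.

Let $\mathcal U$ be the set of triples $u=(i,x,y)$ with $x\in I^-\times\R^m$ and $y\in I^+\times\R^m$. Define
\[
\kappa(\{i\}\times dx\times dy):=\beta^{-1}\mu_i(dx)\mu_i(dy),\qquad\omega(u):=\omega_i.
\]
By~\eqref{leb}, both the $x$-marginal and the $y$-marginal of $\kappa$ are at most $\mu$. Let $G$ be the law of $W$, and let $G_u$ be its law after the point $y$ is added to $\Pi$. The conditional expectation of $\Delta_yf$ given the past is then $\chi\,\sigma_u(O_{Z(s)})$.

Since the $x$-marginal is at most $\mu$, we can realize the past as the $x$-projection of a Poisson process $\zeta$ with intensity $\kappa$, plus an independent Poisson process. The $y$-components of $\zeta$ are only labels and are not added to $\Pi$. Formula~\eqref{mecke} for $\zeta$ now gives
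\begin{equation}\label{rep}
\Theta_I=\beta\,\E\big[\chi\,\Xi(Z(s))\big].
\end{equation}

Let us check~\eqref{hyp}. Write $\Pi^+$ for the restriction of $\Pi$ to $I^+\times\R^m$. Since the $y$-marginal of $\kappa$ is at most $\mu$, inequality~\eqref{bessel} gives
\begin{equation}\label{var}
\int\sigma_u(A)^2\,\kappa(du)\le\Var\P[W\in A\mid\Pi^+]\le G(A).
\end{equation}
Next, adding a fixed point $y$ can move $W_j$ in only one direction, which is determined by the sign of the $j$-th coordinate of its jump. So $|g_j(u,z_j)|$ is exactly the probability that $\1\{W_j\ge z_j\}$ changes. The second part of~\eqref{hyp} follows by the union bound.

\emph{Step 2: a bound on the total variance.} Let $Q_j$ be the subprobability law of $Z_j(s)$ on the event $\{\chi=1\}$, and put
\[
v_I:=\sum_{j=1}^m\iint g_j(u,a)^2\,\kappa(du)\,Q_j(da).
\]
Let $f_j$ be the indicator that all constraints on the $j$-th coordinate hold. Let $M_j(s')$ be its conditional expectation given $\Pi$ up to time $s'$, and let $s^+$ be the right endpoint of $I$. On $\{\chi=1\}$, the variable $M_j(s^+)$ equals $\P[W_j\ge a\mid\Pi^+]$ evaluated at $a=Z_j(s)$. Thus the first inequality in~\eqref{var} yields
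\[
v_I\le\sum_j\E\big(M_j(s^+)-M_j(s)\big)^2.
\]
Each $M_j$ is a martingale with values in $[0,1]$, and the intervals of one level are disjoint. Hence
\begin{equation}\label{budget}
\sum_{|I|=2^{-k}}v_I\le m\quad\text{for every }k\ge0.
\end{equation}

\emph{Step 3: intervals with small $v_I$ contribute little.} Fix $0<\delta\le1/2$. Let $a$ be a point of the one-dimensional lattice containing $Z_j(s)$, and let $J$ be its $(j,\delta)$-cell. We include $a$ in $\mathcal Z_j$ if
\[
Q_j(J\cap(-\infty,a])\ge\delta^2,\quad Q_j(J\cap[a,\infty))\ge\delta^2,\quad\int g_j(u,a)^2\,\kappa(du)\le\delta^2.
\]
In each of the at most $2/\delta$ cells, the first two conditions remove $Q_j$-mass at most $2\delta^2$. Using Markov's inequality for the third, we get
\begin{equation}\label{bad}
\P\big[\chi=1,\ Z(s)\notin\mathcal Z_1\times\dots\times\mathcal Z_m\big]\le4m\delta+v_I\delta^{-2}.
\end{equation}

Let $\mathcal U_0$ be the set of $u$ such that $\int g_j(u,a)^2\,Q_j(da)\le\delta^4$ for all $j$. Then $\kappa(\mathcal U\setminus\mathcal U_0)\le v_I\delta^{-4}$. If $a'\le a\le a''$ lie in one $(j,\delta)$-cell, the monotonicity of $G_u\{w_j\ge\cdot\}$ gives
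\[
g_j(u,a'')-\delta\le g_j(u,a)\le g_j(u,a')+\delta.
\]
Take $u\in\mathcal U_0$ and $a\in\mathcal Z_j$, and average these inequalities over $a'$ and $a''$ with respect to $Q_j$. Each average is over a set of mass at least $\delta^2$. By the Cauchy--Schwarz inequality, $|g_j(u,a)|\le2\delta$. So~\eqref{small} holds on $\mathcal U_0$ with $\rho=2\delta$.

We now estimate the expectation in~\eqref{rep}. On the event in~\eqref{bad}, use the Cauchy--Schwarz inequality and Lemma~\ref{chain} with $\rho=1$ on the whole lattice. Outside this event, split the integral defining $\Xi$ into two parts. To the part over $\mathcal U_0$ apply Lemma~\ref{chain} with $\rho=2\delta$. The other part is at most $(\zeta+\kappa)(\mathcal U\setminus\mathcal U_0)$ in absolute value. Altogether,
\begin{equation}\label{loc}
|\Theta_I|\le c\,p\,|I|\Big(m^2\big(m\delta+v_I\delta^{-2}\big)^{1/2}+m^2\delta\log(1/\delta)+v_I\delta^{-4}\Big).
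\end{equation}

\emph{Step 4: summation.} For the $2^k$ intervals of length $2^{-k}$ take $\delta:=2^{-1-k/5}$. By~\eqref{budget}, the average of $v_I$ over these intervals is at most $32m\delta^5$. By~\eqref{loc} and the concavity of the square root,
\[
\sum_{|I|=2^{-k}}|\Theta_I|\le c\,p\,m^{5/2}\delta^{1/2}\le c\,p\,m^{5/2}\,2^{-k/10}.
\]
Summing over $k\ge0$ proves the proposition.
\end{proof}

\end{document}
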